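# The price of correlation for bivariate SURE shrinkage in heteroscedastic hierarchical normal models

Claude

*Autonomous unpublished manuscript*

We ask how much harder it is to tune a shrinkage estimator of $N$ bivariate normal means when the two errors of a unit are correlated. The covariance matrices are known, the variances are at most $\sigma^2$, and the means are arbitrary. The benchmark is the best posterior mean under a normal prior with diagonal covariance. Let $\kappa\ge1$ bound the absolute regression coefficient of either error on the other. We prove that the minimax regret, in the worst case over such covariance matrices, is of order $\sigma^2/N$ times

$$\min\{\log N,\ \log\log\kappa\}\qquad\text{or}\qquad\min\{\log N,\ \log\log(N\kappa)\},$$

according as the prior mean is fixed or tuned. (Logarithms are truncated below at one.) Without correlation the factor is $1$. In every fixed dimension $r\ge3$ it is $\log N$ already for $\kappa=1$. We also find the exact orders under a bound on the condition numbers, for diagonal and for unrestricted priors. The average of two SURE fits attains all of these rates.

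Keywords: Heteroscedasticity; Hierarchical models; Iterated logarithm; Minimax regret; Multivariate shrinkage; Stein's unbiased risk estimate.

2000 Mathematics Subject Classification: 62C12, 62C20, 62H12

## 1. Introduction

A shrinkage estimator derived from a hierarchical model depends on hyperparameters, and learning them from the data adds to its risk. For scalar heteroscedastic means, Xie et al. (2012) showed that this addition vanishes asymptotically if one minimizes Stein's unbiased risk estimate (SURE). Their proof, which uses a lemma of Li (1986), exploits an ordering of the shrinkage factors. For ordered linear smoothers, Kneip (1994) obtained an oracle inequality free of the dimension. Bellec and Yang (2020) then proved that tuning them costs only $O(\sigma^2)$ in total squared error, and $O(\sigma^2(1+\log q))$ for a union of $q$ ordered families.

Ghoreishi (2018) introduced SURE estimators for bivariate means with correlated errors and a diagonal prior covariance. The asymptotic theory in that paper assumes

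$$|\rho_i|\le\frac{\min\{a_{1i},a_{2i}\}}{\max\{a_{1i},a_{2i}\}},\tag{1.1}$$

where $\rho_i$ is the correlation and $a_{1i},a_{2i}$ are the standard deviations of unit $i$. Two remarks there suggest that control may be lost beyond (1.1), and that convergence is faster without correlation.

Kwon (2025) proved asymptotic optimality for unrestricted prior covariances and without normality, assuming bounded fourth moments and eigenvalues bounded away from zero. Ghosh et al. (2025) obtained fast rates for scalar heteroscedastic data and for vectors with a common covariance matrix. Barnhard (2026) gave oracle inequalities for SURE selection and averaging under smoothness conditions on the rules.

As far as we know, the cost that correlation imposes on *every* tuning method has not been studied. The theory of ordered smoothers does not determine it, since the shrinkage matrices need not be symmetric, commute, or have norm at most one. Our contributions are the following.

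1) We determine the order of this cost for the bivariate class. Under (1.1) it is constant for a fixed centre and $\log\log N$ for a tuned centre. Violating (1.1) by a factor $\kappa$ costs $\log\log\kappa$, up to a ceiling of $\log N$.

2) We show that this law is special to that class. A third coordinate, or an unrestricted prior covariance, raises the cost to $\log N$.

3) For condition numbers at most $\chi$ and fixed dimension $r\ge2$, we show that a diagonal prior costs $\log\log\chi$ and an unrestricted prior costs $\log\chi$, up to the same ceiling.

These are worst-case statements over the means and the covariance matrices. Iterated logarithms are known in change-point and spline regression; see Gao et al. (2020) and Shen et al. (2022). Here they arise because correlation hides a two-phase regression inside the shrinkage family.

Section 2 fixes notation and Section 3 states the results. Section 4 constructs least favourable scenarios, and Section 5 returns to the data of Ghoreishi (2018). The remaining proofs are in the appendix.

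## 2. Preliminaries

We observe independent vectors

$$Y_i\sim N_r(\theta_i,A_i),\qquad i=1,\dots,N.$$

The means are fixed and unrestricted. The *design* $(A_1,\dots,A_N)$ consists of known positive definite matrices with diagonal entries at most $\sigma^2$. For $\omega=(\Lambda,\mu)$, the prior $N_r(\mu,\Lambda)$ gives the rule

$$\hat\theta_i^\omega=\mu+U_i(Y_i-\mu),\qquad U_i=\Lambda(\Lambda+A_i)^{-1},\qquad B_i=I-U_i.\tag{2.1}$$

We consider four hyperparameter sets $\Omega$. The positive definite matrix $\Lambda$ is either *diagonal* or *unrestricted*. The centre is either *fixed* ($\mu=0$) or *tuned* ($\mu\in\mathbb R^r$). The class of Ghoreishi (2018) has $r=2$, diagonal $\Lambda$ and a tuned centre.

Write $|\cdot|$ for the Euclidean or Frobenius norm. The loss is $l_N(\theta,\delta)=|\delta-\theta|^2/N$, the risk is $R(\theta,\delta)$, and the oracle risk is $R^*(\theta)=\inf_{\omega\in\Omega}R(\theta,\hat\theta^\omega)$. The *price* of a class of designs is

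$$\Pi=\frac N{\sigma^2}\ \sup_{\text{designs}}\ \inf_\delta\ \sup_\theta\ \{R(\theta,\delta)-R^*(\theta)\},$$

where $\delta$ ranges over all estimators. By scaling, $\Pi$ does not depend on $\sigma$.

Let $\chi(A)$ be the condition number of $A$. Let $\kappa(A)$ be the largest absolute coefficient in the regression of one coordinate of $N_r(0,A)$ on any set of the others. For $r=2$,

$$\kappa(A_i)=|\rho_i|\,\frac{\max\{a_{1i},a_{2i}\}}{\min\{a_{1i},a_{2i}\}},$$

so (1.1) says exactly that $\kappa(A_i)\le1$.

The unbiased estimate of the risk of (2.1) is

$$\mathrm{SURE}(\omega)=\frac1N\sum_i\big\{|\hat\theta_i^\omega-Y_i|^2+2\operatorname{tr}(U_iA_i)-\operatorname{tr}A_i\big\}.$$

Let $\hat\omega_1$ minimize it over $\Omega$, so that $\hat\theta^{\hat\omega_1}$ is the usual SURE estimator. Let $\hat\omega_2$ minimize

$$\mathrm{SURE}(\omega)-\frac1{4N}|\hat\theta^\omega-\hat\theta^{\hat\omega_1}|^2,$$

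and put

$$\tilde\theta=\tfrac12\big(\hat\theta^{\hat\omega_1}+\hat\theta^{\hat\omega_2}\big).\tag{2.2}$$

Both criteria are bounded below. By "minimize" we mean any measurable choice within $\sigma^2/N$ of the infimum. The construction (2.2) is a version of the star estimator of Audibert (2007) and of the greedy aggregation of Dai et al. (2012).

We write $L(x)=\log(ex)$ and $LL(x)=L(L(x))$. Constants $C$, and those implicit in $\asymp$, depend only on $r$ unless stated otherwise.

**Remark 2.1.** Even under (1.1), there need not be an ordering of the units that makes the entries of $U_i$ monotone for all $\Lambda$. Take $a_{1i}=a_{2i}=a_i$, $\rho_i=\rho\ne0$ and $\Lambda=\lambda I$. The off-diagonal entry then tends to zero both as $a_i^2/\lambda\to0$ and as $a_i^2/\lambda\to\infty$. We therefore use neither Li's lemma nor results derived from it.

## 3. Minimax properties of the bivariate SURE estimators

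Fix a comparison point $\omega^*=(\Lambda^*,\mu^*)\in\Omega$. Expanding the square gives

$$N\{l_N(\theta,\hat\theta^\omega)-l_N(\theta,\hat\theta^{\omega^*})\}=N\{\mathrm{SURE}(\omega)-\mathrm{SURE}(\omega^*)\}+2Z(\omega),\tag{3.1}$$

where

$$Z(\omega)=\langle Y-\theta,\hat\theta^\omega-\hat\theta^{\omega^*}\rangle-\sum_i\operatorname{tr}\{(U_i-U_i^*)A_i\}.$$

The resolvent identity gives

$$\hat\theta_i^\omega-\hat\theta_i^{\omega^*}=B_i\big\{(\Lambda-\Lambda^*)(A_i+\Lambda^*)^{-1}(Y_i-\mu^*)+\mu-\mu^*\big\}.\tag{3.2}$$

Our substitute for an ordering is the following interchange of sum and supremum. A *band* is a set of units whose largest variances differ by a factor of at most two.

**Lemma 3.1.** *Let $\mathcal I$ be a band and let*

$$g_i(\omega)=B_i\{(\Lambda-\Lambda^*)\xi_i+\nu\},$$

*where the $\xi_i\in\mathbb R^r$ are arbitrary and $\nu$ is either $0$ or $\mu-\mu^*$. For every $F\subset\Omega$,*

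$$\sum_{i\in\mathcal I}\sup_{\omega\in F}|g_i(\omega)|^2\le K\sup_{\omega\in F}\sum_{i\in\mathcal I}|g_i(\omega)|^2,$$

*where one may take*

*i) $K=N$ in all cases;*

*ii) $K=C\chi^{2r}$ if all $\chi(A_i)\le\chi$, and $K=C\,L(\chi)^{2^r}$ if in addition the prior is diagonal;*

*iii) $K=C\,L(N\kappa)^3$ if $r=2$, the prior is diagonal and all $\kappa(A_i)\le\kappa$ for some $\kappa\ge1$, and $K=C\,L(\kappa)^3$ if in addition $\nu=0$.*

The price will be at most a multiple of $L(K)$. Part (iii) thus gives the upper bound in our main theorem.

**Theorem 3.1.** *Let $r=2$, let the prior be diagonal, and let $N\ge1$ and $\kappa\ge1$. For the designs with all $\kappa(A_i)\le\kappa$,*

$$\Pi\asymp\begin{cases}\min\{L(N),\,LL(\kappa)\}&\text{for a fixed centre},\\[2pt] \min\{L(N),\,LL(N\kappa)\}&\text{for a tuned centre}.\end{cases}$$

*For the designs with all $\rho_i=0$, we have $\Pi\asymp1$ for either centre.*

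The next theorem shows that three natural changes to this setting each lead to the largest possible price.

**Theorem 3.2.** *For either centre, every class of designs has $\Pi\le C\,L(N)$. Moreover, $\Pi\asymp L(N)$ in each of the following cases:*

*i) $r\ge3$, a diagonal prior, and the designs with all $\kappa(A_i)\le1$;*

*ii) $r\ge2$, an unrestricted prior, and the designs with all $A_i$ diagonal;*

*iii) $r=2$, a diagonal prior, and the designs with all $\rho_i=\rho$ and arbitrary variance ratios. Here $0<|\rho|<1$ is fixed, and the lower constant depends on $\rho$.*

If eigenvalues are controlled instead of regression coefficients, the order depends on the form of the prior and is the same for all $r\ge2$.

**Theorem 3.3.** *Let $r\ge2$ and $\chi\ge1$. For either centre and the designs with all $\chi(A_i)\le\chi$,*

$$\Pi\asymp\begin{cases}\min\{L(N),\,LL(\chi)\}&\text{for a diagonal prior},\\[2pt] \min\{L(N),\,L(\chi)\}&\text{for an unrestricted prior}.\end{cases}$$

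All the upper bounds are attained by (2.2), whose definition involves neither $\kappa$ nor $\chi$.

**Theorem 3.4.** *Take a design in one of the classes above, and let $H$ be the order stated for that class. For an arbitrary design take $H=L(N)$. Then for every $\theta$,*

$$R(\theta,\tilde\theta)\le R^*(\theta)+C\frac{\sigma^2H}N,\tag{3.3}$$

$$E\Big\{l_N(\theta,\hat\theta^{\hat\omega_1})-\inf_{\omega\in\Omega}l_N(\theta,\hat\theta^\omega)\Big\}\le C\sqrt{R^*(\theta)\frac{\sigma^2H}N}+C\frac{\sigma^2H}N.\tag{3.4}$$

*Both bounds remain true if $\Omega$ is replaced throughout by a fixed nonempty subset, such as a grid.*

**Remark 3.1.** Our lower bounds occur at means with $R^*(\theta)\le C\sigma^2H/N$. On that set, (3.4) shows that the usual SURE estimator also has the minimax order. We do not claim that the square-root term in (3.4) is sharp. Nor do we determine the price of a tuned centre for $0<\kappa<1$.

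## 4. Least favourable scenarios

The lower bounds come from designs in which the oracle exploits a signal that is too weak to locate. In this section, risks and regrets are totals, not averages. The next lemma is a form of the usual second-moment method.

**Lemma 4.1.** *Let $\theta^j=\theta^0+\Delta^j$ for $j=1,\dots,m$, and let $d>0$. Suppose that*

*a) for each $j$, we have $|\Delta^j|=d$, $\ \sum_k|\langle\Delta^j,\Delta^k\rangle|\le3d^2$ and $\sum_i(\Delta_i^j)'A_i^{-1}\Delta_i^j\le\log(2m)$;*

*b) the oracle risk is less than $2^{-12}d^2$ at $\theta^0$, and less than $\frac34d^2$ at each of $\theta^1,\dots,\theta^m$.*

*Then every estimator has regret at least $2^{-12}d^2$ at one of $\theta^0,\dots,\theta^m$.*

Because the inequalities in (b) are strict, three simplifications are available.

- We may use singular $\Lambda$, since the risk is continuous on positive semidefinite matrices.
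- We may use fewer than $N$ units. Give the others mean zero and covariance $\varepsilon A_1$. Their risk under any fixed rule in $\Omega$ tends to zero with $\varepsilon$.
- We may use fewer than $r$ coordinates. Give the others mean zero, centre zero, prior variance zero, and independent errors of variance $(A_i)_{11}$.

These additions change neither $\max_i\kappa(A_i)$ nor $\max_i\chi(A_i)$.

As a baseline, take one unit with $A_1=I$, $m=1$, $\theta^0=0$, $d^2=\log2$ and $\Delta^1=(d,0,\dots,0)'$. The rule $\Lambda=0$ has risk zero at $\theta^0$. The rule $\Lambda=\operatorname{diag}(d^2,0,\dots,0)$ has risk $d^2/(1+d^2)<0.6\,d^2$ at $\theta^1$. So Lemma 4.1 applies.

In all scenarios but the second, $\mu=0$, there are $m$ units, and $\Delta^j$ vanishes outside unit $j$. Limits are taken in $L^2$ as $\varepsilon\to0$, with everything else fixed.

**Scenario I: a common correlation and unequal variances.** Fix $0<|\rho|<1$ and $T\ge2$. Put $a_{1i}=1$, $a_{2i}=T^{-2m-i}$, $\rho_i=\rho$, and

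$$d^2=(1-\rho^2)\log(2m),\qquad\theta_i^0=\big(0,\,-d(2-\rho^2)T^{-m}/\rho\big)',\qquad\Delta_j^j=(d,0)'.$$

Condition (a) holds. At $\theta^j$ use $\Lambda=\operatorname{diag}(\lambda_1,a_{2j}^2)$ with $\lambda_1=T^{-m-j}$. Write $t_i=T^{2(i-j)}$ and

$$D_i=(1+\lambda_1)(1+t_i)-\rho^2\ge(1-\rho^2)(1+t_i).$$

Then

$$\hat\theta_{1i}=\frac{\lambda_1\{(1+t_i)Y_{1i}-\rho Y_{2i}/a_{2i}\}}{D_i},\qquad\hat\theta_{2i}=\frac{t_i\{(1+\lambda_1)Y_{2i}-\rho a_{2i}Y_{1i}\}}{D_i}.$$

Hence $E\hat\theta_{1j}=d$, and $|E\hat\theta_{1i}|\le C_\rho d\,T^{-|i-j|}$ for $i\ne j$. The variance of $\hat\theta_{1i}$ and the risk of $\hat\theta_{2i}$ are at most $C_\rho d^2T^{-2m}$. Since $mT^{-2m}\le T^{-2}$, the total risk is at most $C_\rho d^2T^{-2}$. The rule $\Lambda=0$ obeys the same bound at $\theta^0$.

Thus (b) holds for a constant $T=T(\rho)$ that does not depend on $m$. The design satisfies

$$\kappa(A_i)\le T^{3m},\qquad\chi(A_i)\le4T^{6m}/(1-\rho^2).\tag{4.1}$$

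**Scenario II: unit variances and a tuned centre.** Use $N$ units with $a_{1i}=a_{2i}=1$ and $\rho_i=(1-\varepsilon^{2i})^{1/2}$, so that (1.1) holds. Put $m=1+\lfloor\log_4N\rfloor$, $n_j=4^{j-1}$, $d^2=\log(2m)$, $\theta^0=0$ and

$$\Delta_i^j=d(2n_j)^{-1/2}(1,1)'\,1\{i\le n_j\}.$$

We have $\langle\Delta^j,\Delta^k\rangle=2^{-|j-k|}d^2$, and $(1,1)'$ is an eigenvector of $A_i$ with eigenvalue at least one. This gives (a).

The oracle risk at $\theta^0$ is zero. At $\theta^j$ use $\Lambda=\operatorname{diag}(\varepsilon^{2n_j+1},0)$ and $\mu=(d(2n_j)^{-1/2},0)'$. Then $\hat\theta_{2i}=0$ and

$$\hat\theta_{1i}=\mu_1+\frac{\lambda_1}{\lambda_1+\varepsilon^{2i}}(Y_{1i}-\rho_iY_{2i}-\mu_1)\ \longrightarrow\ \mu_1\,1\{i\le n_j\}.$$

The risk tends to $d^2/2$, so (b) holds for small $\varepsilon$.

**Scenario III: three coordinates.** Let $m=N$. Let $A_i$ be the covariance of standard Brownian motion at the times $1$, $1+\varepsilon^{2i}$ and $1+\varepsilon^{2i}+\varepsilon^{2N+2}$. By the Markov property, all regression coefficients lie in $[0,1]$. Put

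$$h^2=\log(2N),\qquad d^2=3h^2,\qquad\theta_i^0=(0,-4^ih,0)',\qquad\Delta_j^j=h(1,1,1)'.$$

The shift changes only the first increment, whose variance is one. So (a) holds.

For $\Lambda=\operatorname{diag}(0,\Lambda_0)$ we have $\hat\theta_{1i}=0$ and

$$\binom{\hat\theta_{2i}}{\hat\theta_{3i}}=(I+V_i\Lambda_0^{-1})^{-1}\binom{Y_{2i}-Y_{1i}}{Y_{3i}-Y_{1i}},\qquad V_i=\varepsilon^{2i}\mathbf 1\mathbf 1'+\operatorname{diag}(0,\varepsilon^{2N+2}).$$

With $\Lambda_0=I$, the risk at $\theta^0$ tends to zero. At $\theta^j$ take $\Lambda_0=\varepsilon^{2j+1}P^{-1}$, where $P=\operatorname{diag}(4^{-j},1-4^{-j})$. By the Sherman–Morrison formula, the inverse matrix above tends to $I-\mathbf 1\mathbf 1'P$ for $i\le j$, and to $I$ for $i>j$. Therefore

$$\hat\theta_i\to\theta_i^0+4^{i-j}h\,(0,1,1)'\,1\{i\le j\}.$$

The limiting risk is at most $h^2(1+2/15)<\frac34d^2$, which gives (b).

**Scenario IV: an unrestricted prior and uncorrelated errors.** For $\Lambda=\lambda ww'$, the rule is

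$$\hat\theta_i=w\,\frac{\lambda w'A_i^{-1}Y_i}{1+\lambda w'A_i^{-1}w}.\tag{4.2}$$

Let $m=N$, $d^2=\log(2N)$, $A_i=\operatorname{diag}(1,\varepsilon^{2i})$, $\theta_i^0=(0,4^{-i-3}d)'$ and $\Delta_j^j=(d,0)'$. Condition (a) holds.

At $\theta^0$, the rule $\Lambda=0$ has risk at most $2^{-12}d^2/15$. At $\theta^j$ take $w=(4^{j+3},1)'$ and $\lambda=\varepsilon^{2j-1}$. Then $\hat\theta_i\to w\,\theta_{2i}^0\,1\{i\ge j\}$. The limiting risk is at most $(1+2^{-12})d^2/15$, which gives (b).

**Scenario V: an unrestricted prior and bounded condition numbers.** Let $\chi\ge40m^2$, and let $u_i$ be the unit vector at angle $\pi i/(2m)$. Put

$$A_i=u_iu_i'+\chi^{-1}(I-u_iu_i'),\qquad\theta^0=0,\qquad\Delta_j^j=d\,u_j,\qquad d^2=\log(2m).$$

Condition (a) holds, and the oracle risk at $\theta^0$ is zero. At $\theta^j$ use $\Lambda=d^2u_ju_j'$. By (4.2), unit $j$ has risk $d^2/(1+d^2)<0.6\,d^2$. Unit $i\ne j$ has risk at most

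$$(u_j'A_i^{-1}u_j)^{-1}\le\frac{m^2}{\chi(i-j)^2}.$$

These terms sum to less than $0.1<0.15\,d^2$, which gives (b).

## 5. Application to the educational dataset

The data of Ghoreishi (2018) consist of two arcsine-transformed trinomial proportions for each of 24 departments. In the normal approximation used there, $a_{1i}=a_{2i}$. Hence

$$\kappa(A_i)=|\rho_i|,\qquad\chi(A_i)=\frac{1+|\rho_i|}{1-|\rho_i|}.$$

By Theorem 3.1 and Scenario II, designs with equal variances within units have price of order $\log\log N$ when the centre is tuned.

The observed design is milder. In the first semester, the largest plug-in value of $|\rho_i|$ is about $0.51$, so every $\chi(A_i)$ is below $3.1$. Treating the covariances as known, Theorem 3.3 gives regret of order $\sigma^2/N$ for such designs, even with an unrestricted prior. This identifies the regime only, since our constants are not intended for numerical use at $N=24$.

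## Appendix

We take $\sigma=1$. For a family $g=(g_i(\omega))_{i\in\mathcal I,\,\omega\in F}$, write

$$\|g\|^2=\sup_F\sum_i|g_i|^2,\qquad\mathcal E(g)=\sum_i\sup_F|g_i|^2.$$

Since $\mathcal I$ is finite, it suffices to prove Lemma 3.1 for finite $F$, and we assume this until that proof is complete. If $\mathcal I$ or $F$ is partitioned, then $\mathcal E$ is subadditive and $\|g\|$ does not increase on any part.

Call $g$ *linear of dimension $n$* if $g_i(\omega)=X_i\phi(\omega)$ for some matrices $X_i$ and an arbitrary map $\phi:F\to\mathbb R^n$. Sums and products of linear families are linear, with the dimensions adding and multiplying.

**Lemma A.1.** *A linear family of dimension $n$ has a representation with $|\phi|^2\le n$ on $F$ and $\sum_i|X_i|^2\le n\|g\|^2$. The change of basis depends only on $\phi$. In particular, $\mathcal E(g)\le n^2\|g\|^2$.*

*Proof.* We use Auerbach's argument. Work in the span of $\phi(F)$, and choose from $\phi(F)$ a basis of maximal absolute determinant. By Cramer's rule, all coordinates of $\phi(\omega)$ in this basis lie in $[-1,1]$. Each column of $X_i$ is the value of $g_i$ at one of the chosen points. ∎

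The next lemma treats a smooth switch between two linear families. The determinant argument in it is familiar from stochastic regression (Lai and Wei, 1982) and from online leverage scores (Cohen et al., 2016).

**Lemma A.2.** *Let $v_i>0$, $\lambda(\omega)>0$ and $s_i=v_i/(v_i+\lambda)$. Suppose that*

$$g_i=s_i\alpha_i+(1-s_i)\beta_i,$$

*where $\alpha,\beta$ are linear with a common map $\phi$ of dimension $n$. If $\|g\|\le1$ and $\|\alpha\|,\|\beta\|\le M$ with $M\ge1$, then $\mathcal E(g)\le C_nL(M)^2$.*

*Proof.* Let $\mathcal I_j=\{i:2^j\le v_i<2^{j+1}\}$, and let $E_j$ be the contribution of $\mathcal I_j$ to $\mathcal E(g)$. On $\mathcal I_j$, the family $g$ is within a factor two of the linear family $(v_i\alpha_i+\lambda\beta_i)/(2^j+\lambda)$. So $E_j\le C_n$ by Lemma A.1. It follows that

$$E_j\le C_n\{\min(1,S_j)+\min(1,\bar S_j)\},$$

where $S_j=\sum_{\mathcal I_j}\sup_F|s_i\alpha_i|^2$ and $\bar S_j=\sum_{\mathcal I_j}\sup_F|(1-s_i)\beta_i|^2$.

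Put $k=k(\omega)=\lfloor\log_2\lambda\rfloor$ and $J=\lceil\log_2(2M)\rceil$. On $\mathcal I_j$ we have $s_i\le1/M$ if $j\le k-J$, and $1-s_i\le1/M$ if $j\ge k+J$. Since $\alpha_i=g_i+(1-s_i)(\alpha_i-\beta_i)$,

$$\sum_{l\ge k+J}\ \sum_{i\in\mathcal I_l}|\alpha_i(\omega)|^2\le9.\tag{A.1}$$

Write $\alpha_i=X_i\phi$ as in Lemma A.1, and put

$$P_j=\sum_{\mathcal I_j}X_i'X_i,\qquad Q_j=I+\sum_{l\ge j}P_l.$$

Then $\sum_j\operatorname{tr}P_j\le nM^2$. Let $i\in\mathcal I_j$. If $k\ge j+J$, then $|s_i\alpha_i|^2\le nM^{-2}|X_i|^2$. Otherwise (A.1) gives $\phi'Q_{j+2J}\phi\le n+9$. Hence

$$S_j\le nM^{-2}\operatorname{tr}P_j+(n+9)\operatorname{tr}(Q_{j+2J}^{-1}P_j).$$

The first terms sum to at most $n^2$. For positive semidefinite $X$ we have $\min(1,\operatorname{tr}X)\le2\log\det(I+X)$. Since $Q_{j+2J}+P_j\preceq Q_j$,

$$\sum_j\min\{1,\operatorname{tr}(Q_{j+2J}^{-1}P_j)\}\le2\sum_j\log\frac{\det Q_j}{\det Q_{j+2J}}\le4Jn\log(1+M^2).$$

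The same argument, with the order of the classes reversed, applies to $\bar S_j$. ∎

### Proof of Lemma 3.1

Part (i) is immediate. Multiplying $A_i,\Lambda,\Lambda^*$ by a constant and dividing $\xi_i$ by it leaves $g$ unchanged. So we may assume that the largest variance of every unit is in $[1,2]$.

Put $D_i=\det(A_i+\Lambda)$. Then $D_ig_i$ is a polynomial in $\omega$ of bounded degree, hence a linear family of bounded dimension. Lemma A.1 yields the following principle.

> (P) Suppose that, on a part of $\mathcal I$ and a part of $F$, $D_i$ lies between $f_i\psi(\omega)$ and $c f_i\psi(\omega)$ for positive $f_i$ and $\psi$. Then that piece contributes at most $Cc^2\|g\|^2$ to $\mathcal E(g)$.

For (ii), the eigenvalues of $A_i$ lie in $[1/\chi,2r]$. So $D_i/\det(I+\Lambda)\in[\chi^{-r},(2r)^r]$, and (P) gives the first bound.

For diagonal $\Lambda$, the coefficients of $D_i$ are the principal minors of $A_i$, which lie in the same interval. Sort the units by the dyadic sizes of these minors. There are at most $C\,L(\chi)^{2^r}$ classes, and (P) applies to each with $c=2$.

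For (iii), normalize $\|g\|\le1$. Suppressing the index $i$, write

$$A=\begin{pmatrix}a&c\\c&b\end{pmatrix},\qquad v=b-\frac{c^2}a,\qquad\gamma=\frac ca,\qquad\binom xy=(\Lambda-\Lambda^*)\xi+\nu.$$

Here $a,b$ are variances, and $|c|\le\kappa\min(a,b)$.

*Step 1: reduction to $C\,L(\kappa)$ pieces.* Split the units with $\rho^2\le\frac12$ according to which variance is larger, and call that coordinate the first.

For units with $\rho^2>\frac12$, the ratio of the variances is at most $2\kappa^2$. They therefore fall into $C\,L(\kappa)$ classes with $a\in[\bar a,2\bar a]$ and $b\in[\bar b,2\bar b]$. For each class, split $F$ by the sign of $\lambda_1/\bar a-\lambda_2/\bar b$. Label the coordinates so that $\lambda_1/\bar a\le\lambda_2/\bar b$, and rescale so that $\bar a=1$.

On each resulting piece $a\in[1,2]$, and one of the following holds throughout:

$$\text{(α)}\ \ b\le2v;\qquad\qquad\text{(β)}\ \ b\lambda_1\le2\lambda_2.$$

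It remains to bound the contribution of one piece by $C\,L(\kappa)^2$ if $\nu=0$, and by $C\,L(N\kappa)^2$ otherwise.

*Step 2: elimination of the first coordinate.* We have

$$D=(a+\lambda_1)(v+\lambda_2)+\lambda_1c^2/a$$

and $c^2/a\le b$. So, in either case,

$$1\le\frac D{(1+\lambda_1)(v+\lambda_2)}\le4.\tag{A.2}$$

Let $\tilde g$ be $g$ multiplied by this ratio. The two components of $g$ satisfy

$$Dg^{(1)}=a(v+\lambda_2)x+c\lambda_1y,\qquad Dg^{(2)}=c\lambda_2x+(av+b\lambda_1)y.$$

Put $s=v/(v+\lambda_2)$, $p=1/(1+\lambda_1)$ and $q=1-p$. In case (α) substitute $y/(v+\lambda_2)=sy/v$. In case (β) substitute $y/(v+\lambda_2)=(1-s)y/\lambda_2$. This gives

$$\tilde g=\binom1{(1-s)\gamma}\ell+u\,sy,\tag{A.3}$$

where

$$\text{(α)}\ \ \ell=apx,\ \ u=\binom{cq/v}{ap+bq/v};\qquad\text{(β)}\ \ \ell=apx+\frac{cqy}{\lambda_2},\ \ u=\binom{-cq/\lambda_2}{ap+q}.$$

In both cases $\ell$ and $u$ are linear families of bounded dimension. Also $|u|\le4\kappa$, because $|c|/v\le2\kappa$ in case (α), and $|c|q/\lambda_2\le\kappa b\lambda_1/\lambda_2\le2\kappa$ in case (β).

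The second row of the identity $(x,y)'=(I+\Lambda A^{-1})g$ reads

$$sy=g^{(2)}-(1-s)\gamma g^{(1)}.$$

Together with the first row of (A.3), this gives

$$\|sy\|\le2\kappa,\qquad\|\ell\|\le12\kappa^2.\tag{A.4}$$

*Step 3: the two phases of $sy$.* Split $F$ according to whether $\lambda_2\le\lambda_2^*$, and consider one part. Let $\omega_-$ and $\omega_+$ be points of this part at which $\lambda_2$ takes its least and greatest values, $\lambda_-$ and $\lambda_+$.

By (A.2) and (P), the units with $v>\lambda_+$ contribute at most $C$, and so do those with $v<\lambda_-$. Discard them. For the remaining units,

$$s_i(\omega_-)\ge\tfrac12,\qquad1-s_i(\omega_+)\ge\tfrac12.$$

We claim that

$$sy=sw+(1-s)\bar w,\tag{A.5}$$

where $w,\bar w$ are linear of bounded dimension, with norms at most $4\kappa$ if $\nu=0$ and at most $10\kappa\sqrt N$ otherwise.

Suppose first that $\nu=0$, so that $y_i=(\lambda_2-\lambda_2^*)\xi_{2i}$.

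- On the part $\lambda_2\le\lambda_2^*$, take $w=y$ and $\bar w=0$. Every $|w_i|$ is largest at $\omega_-$, so $\|w\|\le2\|sy\|$.
- On the part $\lambda_2>\lambda_2^*$, take $w=0$ and $\bar w_i=v_i\xi_{2i}(1-\lambda_2^*/\lambda_2)$. Every $|\bar w_i|$ is largest at $\omega_+$, so $\|\bar w\|\le2\|sy\|$.

For general $\nu$, let $i_0$ be a remaining unit with the largest $v$. Write $y_i=y_{i_0}+y_i^\circ$, where

$$y_i^\circ=(\lambda_2-\lambda_2^*)(\xi_{2i}-\xi_{2i_0}).$$

Since $|s_iy_{i_0}|\le|s_{i_0}y_{i_0}|\le2\kappa$, we have $\|sy^\circ\|\le4\kappa\sqrt N$. The preceding argument therefore applies to $y^\circ$, with norms at most $8\kappa\sqrt N$. The other term is

$$s_iy_{i_0}=\Big\{s_i+(1-s_i)\frac{v_i}{v_{i_0}}\Big\}\,s_{i_0}y_{i_0}.$$

It has the form (A.5) with norms at most $2\kappa\sqrt N$. This proves the claim.

*Step 4: conclusion.* By (A.3) and (A.5),

$$\tilde g=s\Big\{\binom10\ell+uw\Big\}+(1-s)\Big\{\binom1\gamma\ell+u\bar w\Big\}.$$

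The two braces are linear families of bounded dimension. Their norms are at most $C\kappa^3$ if $\nu=0$, and at most $C\kappa^3\sqrt N$ otherwise. Lemma A.2, applied to $\tilde g/4$, gives the bound required in Step 1. ∎

### Proof of Theorem 3.4

We first turn Lemma 3.1 into a maximal inequality. The use of local envelopes for this purpose goes back to Alexander (1987); see also Giné and Koltchinskii (2006). Below, $\|\cdot\|_3$ is the $L^3$ norm of a random variable.

**Lemma A.3.** *Let $f_i=P_i/Q_i$, where $P_i,Q_i$ are real polynomials in $\omega$ of degree bounded in terms of $r$, and $Q_i>0$ on $F$. Suppose that $\|f\|\le t$ and $\mathcal E(f)\le Kt^2$ with $K\ge1$, and put $H=L(K)$. Let the $\zeta_i$ be independent copies of one of $z_1$, $z_1^2-1$, $z_1z_2$, where $z_1,z_2$ are independent standard normals. Then*

$$\Big\|\sup_F\Big|\sum_if_i\zeta_i\Big|\Big\|_3\le C(t\sqrt H+bH),$$

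*where $b=0$ in the first case and $b=\sup_{i,\omega}|f_i(\omega)|$ in the other two.*

*Proof.* We use two published facts.

- The positivity sets of an $n$-dimensional space of real functions have VC dimension at most $n$ (Dudley, 1978, Theorem 7.2).
- Suppose that the subgraphs of a class with envelope $G$ have VC dimension at most $n$. Then, for every probability measure $Q$ and $0<\tau<1$, the class is covered by $(C_n/\tau)^{C_n}$ balls of $L^2(Q)$ radius $\tau\|G\|_{L^2(Q)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

As $\omega$ varies, the functions $(i,u)\mapsto P_i(\omega)-uQ_i(\omega)$ lie in a space whose dimension is at most the number of monomials. Take $Q$ uniform on the units. Then $\{f(\omega):\omega\in F\}$ contains Euclidean nets $T_k$ of mesh $2^{-k}t/H$ with $\log\#T_k\le C(H+k)$, for $k\ge0$.

If $\log\#T\le u$ and $u\ge1$, Bernstein's inequality and a union bound give

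$$\big\|\max_{f\in T}|\langle f,\zeta\rangle|\big\|_3\le C\big(\sqrt u\max_T|f|+u\max_T\max_i|f_i|\big).$$

The second term is absent in the Gaussian case. For $T_0$, this is the asserted bound. The links between successive nets add at most $C\sum_k(H+k)2^{-k}t/H\le Ct$. ∎

The slicing argument in the next lemma follows Bellec and Yang (2020).

**Lemma A.4.** *Let $H$ be as in Theorem 3.4, and let $0<\eta\le1$. Then*

$$\Xi_\eta=\sup_{\omega\in\Omega}\big\{|Z(\omega)|-\eta|\hat\theta^\omega-\hat\theta^{\omega^*}|^2\big\}$$

*satisfies $E\,\Xi_\eta\le CH/\eta$.*

*Proof.* Write $Y_i=\theta_i+A_i^{1/2}z_i$ and

$$\hat\theta_i^\omega-\hat\theta_i^{\omega^*}=m_i+M_iz_i,\qquad M_i=(U_i-U_i^*)A_i^{1/2}.$$

Put $G_i=(m_i,M_i)$, $\ \varrho^2=\sum_i|G_i|^2$ and $W=|\hat\theta^\omega-\hat\theta^{\omega^*}|^2-\varrho^2$. Then

$$Z=\sum_i\{z_i'A_i^{1/2}m_i+z_i'A_i^{1/2}M_iz_i-\operatorname{tr}(A_i^{1/2}M_i)\},$$

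$$W=\sum_i\{2z_i'M_i'm_i+z_i'M_i'M_iz_i-\operatorname{tr}(M_i'M_i)\}.$$

By (3.2), every column of $G_i$ has the form treated in Lemma 3.1. Set aside the uncorrelated class of Theorem 3.1 for the moment. In every other case, the best applicable $K$ satisfies $L(K)\le CH$.

Let $\Sigma_i=(A_i^{-1}+\Lambda^{-1})^{-1}$. Then

$$U_iA_iU_i'=\Sigma_iA_i^{-1}\Sigma_i\preceq\Sigma_i\preceq A_i.$$

On the band with largest variances in $(2^{-k-1},2^{-k}]$, it follows that $|M_i|\le C2^{-k/2}$.

On this band, $Z$ and $W$ are sums of boundedly many processes of the type in Lemma A.3, with denominators $D_i^2$. Their coefficients are bounded by $C2^{-k/2}|G_i|$. The coefficients of the quadratic terms are also bounded by $C2^{-k}$. Apply Lemmas 3.1 and A.3 with $F=\{\varrho\le t\}$, and sum over $k\ge0$. This gives

$$\Big\|\sup_{\varrho\le t}(|Z|+|W|)\Big\|_3\le C(t\sqrt H+H).$$

Let $t_j=2^j\sqrt H/\eta$, and let $V_j$ be this supremum at $t=t_j$. Then $\|V_j\|_3\le C2^jH/\eta$. Since $\Xi_\eta\le\sup(|Z|+|W|-\eta\varrho^2)$,

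$$E\,\Xi_\eta\le EV_0+\sum_{j\ge1}E(V_j-\eta t_{j-1}^2)_+\le EV_0+\sum_{j\ge1}\frac{EV_j^3}{\eta^2t_{j-1}^4}\le\frac{CH}\eta.$$

Finally, suppose that the prior and all the $A_i$ are diagonal. Then $Z$ and the squared distance are sums over coordinates. So $\Xi_\eta$ is at most the sum of its univariate versions. For these, $\chi=1$ and Lemma 3.1(ii) gives $K\le C$. ∎

We now prove the theorem. Write $\mathcal L(\delta)=|\delta-\theta|^2$ and $S=N\cdot\mathrm{SURE}$. Let $\delta_1,\delta_2,\delta_*$ be the estimates at $\hat\omega_1,\hat\omega_2,\omega^*$. By definition,

$$S(\hat\omega_1)-S(\omega^*)\le1,\qquad S(\hat\omega_2)-S(\omega^*)\le1+\tfrac14|\delta_2-\delta_1|^2-\tfrac14|\delta_*-\delta_1|^2.$$

Moreover,

$$\mathcal L(\tilde\theta)=\tfrac12\mathcal L(\delta_1)+\tfrac12\mathcal L(\delta_2)-\tfrac14|\delta_1-\delta_2|^2.$$

So (3.1) gives

$$\mathcal L(\tilde\theta)-\mathcal L(\delta_*)\le1+Z(\hat\omega_1)+Z(\hat\omega_2)-\tfrac18\big(|\delta_1-\delta_2|^2+|\delta_1-\delta_*|^2\big).$$

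The last bracket is at least one third of $|\delta_1-\delta_*|^2+|\delta_2-\delta_*|^2$. Hence the right side is at most $1+2\Xi_{1/24}$. Taking expectations and then the infimum over $\omega^*$ proves (3.3).

For any $\omega$, (3.1) also gives

$$\mathcal L(\delta_1)-\mathcal L(\hat\theta^\omega)\le1+4\Xi_\eta+4\eta\{\mathcal L(\delta_1)+\mathcal L(\hat\theta^\omega)+2\mathcal L(\delta_*)\}.$$

Let $\mathcal L(\hat\theta^\omega)$ decrease to its infimum $\mathcal L_{\min}\le\mathcal L(\delta_*)$. Then

$$(1-4\eta)\{\mathcal L(\delta_1)-\mathcal L_{\min}\}\le1+4\Xi_\eta+16\eta\,\mathcal L(\delta_*).$$

For $\eta\le1/8$, it follows that

$$E\{\mathcal L(\delta_1)-\mathcal L_{\min}\}\le CH/\eta+32\eta NR^*(\theta).$$

Optimizing over $\eta$ proves (3.4). Restricting $\Omega$ can only decrease $\Xi_\eta$, which proves the last assertion. ∎

### Proof of Lemma 4.1

Let $\delta$ be an estimator, and put $u=\delta-\theta^0$. If its regret at $\theta^0$ is below $2^{-12}d^2$, then $E_0|u|^2\le2^{-11}d^2$ by (b).

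Let $p_j$ be the likelihood ratio of $\theta^j$ to $\theta^0$, and put $V=m^{-1}\sum_jp_j\Delta^j$. By (a),

$$E_0p_jp_k=\exp\Big\{\sum_i(\Delta_i^j)'A_i^{-1}\Delta_i^k\Big\}\le2m.$$

Hence $E_0|V|^2\le6d^2$, and

$$\frac1m\sum_jE_j|u-\Delta^j|^2\ge d^2-2E_0\langle u,V\rangle\ge d^2\big(1-2\sqrt{6\cdot2^{-11}}\big)\ge\tfrac78d^2.$$

By (b), the regret at some $\theta^j$ is at least $d^2/8$. ∎

### Proof of Theorems 3.1–3.3

The upper bounds follow from (3.3). All variances in Section 4 may be taken at most $2$. So each construction there gives $\Pi\ge2^{-13}d^2$ for any class that contains its rescaled design. A lower bound for a fixed centre also holds for a tuned centre, since tuning can only decrease $R^*$.

*Theorem 3.1.* The baseline gives a constant lower bound, including for uncorrelated designs. In Scenario I take $\rho=1/2$, and take the largest $m\le N$ with $T^{3m}\le\kappa$. If there is no such $m\ge1$, then $\kappa$ is bounded and the baseline suffices. Otherwise $d^2\asymp\min\{L(N),LL(\kappa)\}$.

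For a tuned centre, Scenario II gives the further lower bound $LL(N)$. The larger of these two bounds has order $\min\{L(N),LL(N\kappa)\}$.

*Theorem 3.2.* Parts (i), (ii) and (iii) follow from Scenarios III, IV and I respectively, with $m=N$.

*Theorem 3.3.* For a diagonal prior, use Scenario I with $\rho=1/2$ and the largest $m\le N$ such that $6T^{6m}\le\chi$; see (4.1). For an unrestricted prior, use Scenario V with the largest $m\le N$ such that $40m^2\le\chi$. If no such $m\ge1$ exists, then $\chi$ is bounded and the baseline suffices. ∎

## References

[1] K.S. Alexander, Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Related Fields* **75** (1987) 379–423.

[2] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, *Adv. Neural Inf. Process. Syst.* **20** (2007).

[3] H. Barnhard, Assumption-lean shrinkage and model averaging for spatial parameters, arXiv:2606.12324 (2026).

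[4] P.C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, *Proc. 37th Int. Conf. Machine Learning* (2020); arXiv:1905.12517.

[5] M.B. Cohen, C. Musco and J. Pachocki, Online row sampling, *Proc. APPROX/RANDOM* (2016).

[6] D. Dai, P. Rigollet and T. Zhang, Deviation optimal learning using greedy Q-aggregation, *Ann. Statist.* **40** (2012) 1878–1905.

[7] R.M. Dudley, Central limit theorems for empirical measures, *Ann. Probab.* **6** (1978) 899–929.

[8] C. Gao, F. Han and C.-H. Zhang, On estimation of isotonic piecewise constant signals, *Ann. Statist.* **48** (2020) 629–654.

[9] S.K. Ghoreishi, A class of bivariate SURE estimators in heteroscedastic hierarchical normal models, *J. Stat. Theory Appl.* **17** (2018).

[10] S. Ghosh, N. Ignatiadis, F. Koehler and A. Lee, Stein's unbiased risk estimate and Hyvärinen's score matching, arXiv:2502.20123 (2025, revised 2026).

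[11] E. Giné and V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.* **34** (2006) 1143–1216.

[12] A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994) 835–866.

[13] S. Kwon, Optimal shrinkage estimation of fixed effects in linear panel data models, arXiv:2308.12485 (version of 2025).

[14] T.L. Lai and C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982) 154–166.

[15] K.C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist.* **14** (1986) 1101–1112.

[16] Y. Shen, Q. Han and F. Han, On a phase transition in general order spline regression, *IEEE Trans. Inform. Theory* **68** (2022); arXiv:2004.10922.

[17] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York 1996.

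[18] X. Xie, S.C. Kou and L.D. Brown, SURE estimates for a heteroscedastic hierarchical model, *J. Amer. Statist. Assoc.* **107** (2012) 1465–1479.
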